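# Distributional Counterfactual Analysis without Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual distribution of a treated unit can be estimated by running linear quantile regressions on control units and sorting the fitted quantiles. When the controls move far from their pre-intervention values, this estimator is inconsistent and existing coverage guarantees do not apply. We show that its unpenalized version still covers. In location-scale models, coverage converges to the nominal level as the leverage of the new observation diverges, although the estimation error diverges too. In the location model with Gaussian controls, the number of controls need only be of smaller order than the sample size. With one control there is a finite-sample identity: the ordered regression quantile slopes are exact, distribution-free confidence limits for the true slope. At arbitrary leverage, coverage is asymptotically exact for uniform errors. Over all error laws and leverages, the worst limiting probability of a tail of nominal size $\tau$ is exactly $\sqrt\tau+\tau(1-\tau)/2$. We also give bounds for general linear quantile models, and show that coverage is lost without sorting or with the usual $\ell_1$ penalty.

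## 1. Introduction

Evaluating an intervention on a single unit requires a prediction of what that unit would otherwise have done. Masini (2022) predicts the whole distribution. He fits $\ell_1$-penalized linear quantile regressions of the treated unit on the controls before the intervention, evaluates them at the post-intervention controls, and sorts the fitted values so that the quantiles do not cross. Only the conditional law of the treated unit has to be stable over time. The law of the controls may change.

His coverage guarantee, however, is derived from consistency at the new value of the controls. Interventions often coincide with crashes, breaks in trend or bursts of volatility. The estimation error can then be as large as the noise being predicted, or much larger, and the interval makes no explicit allowance for it. *What is the coverage of the interval when the estimator is not consistent?*

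One might expect coverage to collapse. Without sorting it does: far from the data, every fitted quantile exceeds the counterfactual with probability close to one half. With sorting and no penalty, it does not. The fitted quantiles cross, and the extent of the crossing measures their own estimation error.

We prove three results. First, with one control, the rank of the true slope among the regression quantile slopes is exactly uniform at every sample size. Second, with many controls and location-scale errors, coverage tends to the nominal level under extreme extrapolation. In a general linear quantile model, the limiting miscoverage there is at most twice the nominal one. Third, we give guarantees that hold wherever the new controls lie, including the exact worst case over location-scale models.

Three literatures are closely related. The first concerns sorting, or rearrangement. Chernozhukov, Fernández-Val and Galichon (2010) show that it never increases the $L_p$ estimation error. They also show that it leaves the first-order limit unchanged in a correctly specified model at a fixed covariate value. Dette, Kroll and Volgushev (2026) study rearranged estimators of flat functions. Our target also becomes flat once it is rescaled by the estimation error.

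The second concerns coverage. Bai, Mei, Wang and Xiong (2021) and Gibbs, Cherian and Candès (2025) quantify and correct the coverage bias of high-dimensional quantile regression at a single level, for a new observation drawn from the training distribution. Cattaneo, Feng and Titiunik (2021) add an explicit allowance for estimation error to synthetic control intervals. Here the new observation may lie anywhere and nothing is added.

The third supplies the mechanism. The time a Brownian bridge spends below zero is uniformly distributed (Lévy, 1939), and so is its discrete analogue (Sparre Andersen, 1953). The closest statistical precedent is Galton's two-sample statistic, which counts the levels at which one sample quantile exceeds the other and is uniform under the null (Hodges, 1955). Theorem 1 is a regression counterpart of that fact. Exact slope intervals can also be obtained by inverting rank tests (Sen, 1968). To our knowledge, the uniform law has not been connected to the coverage of rearranged quantile regression.

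Section 2 introduces the model and the estimator and explains the mechanism. Section 3 states the technical assumptions and the results, and Section 4 concludes. Proofs are in the Supplemental Material.

## 2. Set-up, Estimator and Main Assumptions

### 2.1. Set-up

One unit is treated after period $T_0$, and $n-1\ge1$ controls are unaffected. Let $Y_t$ be the outcome of the treated unit without the intervention. Let $X_t\in\mathbb R^n$ collect a constant and the outcomes of the controls. Fix one post-intervention period and label it $*$. We observe $(X_t,Y_t)$ for $t\le T_0$, together with $X_*$ and $Y_*^{(1)}=Y_*+\delta_*$. The effect $\delta_*$ may be random.

**Assumption A.1 (Linear Conditional Quantiles).** For $t\in\{1,\dots,T_0,*\}$, $Y_t=Q(U_t|X_t)$, where $Q(\tau|X_t)=X_t'\theta_0(\tau)$ is strictly increasing in $\tau\in(0,1)$. The ranks $U_t$ are independent, uniform on $(0,1)$, and independent of the controls.

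Masini (2022) allows serially dependent ranks, so A.1 is stronger in that respect. On the other hand, it imposes no mixing or moment condition on the controls. Unless stated otherwise we condition on $X_1,\dots,X_{T_0}$, while $X_*$ may be random. The controls, their number and $\theta_0$ may depend on $T_0$.

The model is *location-scale* if, for a fixed quantile function $q$,
$$Q(\tau|X_t)=X_t'\beta+(X_t'\gamma)\,q(\tau),\qquad X_t'\gamma>0. \tag{1}$$
It is a *location* model if $X_t'\gamma=1$.

### 2.2. Estimator

Let $\rho_\tau(e)=e(\tau-1\{e<0\})$, and let $\hat\theta(\tau)$ minimize
$$\frac1{T_0}\sum_{t\le T_0}\rho_\tau(Y_t-X_t'\theta)+\lambda\|\theta\|_1. \tag{2}$$
We take $\lambda=0$ except in Section 3.2.1. Among multiple minimizers, we choose the one with the smallest sum of squared residuals. The rearranged estimator is
$$\hat F(y)=\int_0^1 1\{X_*'\hat\theta(u)\le y\}\,du,\qquad \hat Q(\tau|X_*)=\inf\{y:\hat F(y)\ge\tau\}.$$
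The interval for $\delta_*$ is
$$\mathscr C(\alpha)=\big[Y_*^{(1)}-\hat Q(1-\alpha/2|X_*),\;Y_*^{(1)}-\hat Q(\alpha/2|X_*)\big].$$

Coverage is governed by the estimated rank $\hat V=\hat F(Y_*)$. Since $Y_*$ has a continuous conditional law,
$$p(\tau):=\mathbb P\big(Y_*\le\hat Q(\tau|X_*)\big)=\mathbb P(\hat V<\tau).$$
We write
$$\bar p(\tau)=\limsup_{T_0\to\infty}\max\{p(\tau),\,1-p(1-\tau)\}$$
for the larger limiting probability of the two tails of nominal size $\tau$.

### 2.3. Overview of the Main Results

Assume that $M=\sum_{t\le T_0}X_tX_t'$ is invertible. The amount of extrapolation is measured by the leverage
$$h=X_*'M^{-1}X_*.$$
For example, if the volatility of stationary controls is multiplied by $c$ after the intervention, $h$ is roughly $c^2n/T_0$.

In a location model, the error of the fitted $\tau$-quantile behaves like $\sqrt h\,q'(\tau)B(\tau)$, where $B$ is a Brownian bridge. We show that $\hat V$ is close in law to
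$$\int_0^1 1\big\{q(\tau)+\sqrt h\,q'(\tau)B(\tau)\le q(U_*)\big\}\,d\tau. \tag{3}$$
At $h=0$, this equals $U_*$. As $h\to\infty$, only the sign of $B$ matters, and (3) becomes the time $B$ spends below zero, which is again uniform. When the errors are uniform, (3) turns out to be uniform for every $h$.

## 3. Assumptions and Results

### 3.1. Technical Assumptions

**Assumption A.2 (Conditional Density).** For $t\in\{1,\dots,T_0,*\}$, $Q(\cdot|X_t)$ is twice continuously differentiable. For each compact $\mathcal T\subset(0,1)$ there is a constant $K$, independent of $t$ and $T_0$, such that $1/K\le\partial_\tau Q\le K$ and $|\partial_\tau^2Q|\le K$ on $\mathcal T$.

This follows from the density assumption of Masini (2022), imposed on every compact $\mathcal T$ with constants independent of $T_0$. It also allows uniform errors.

Write $|\cdot|$ for the Euclidean norm and $z_t=M^{-1/2}X_t$. Then $\sum_{t\le T_0}z_tz_t'=I$ and $h=|z_*|^2$. Define
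$$\eta=\sup_{|u|=1}\sum_{t\le T_0}(z_t'u)^2\min\{1,n(z_t'u)^2\},\qquad r=\eta^{1/4}\log(e/\eta),\qquad \kappa=\Big\|\mathbb E\frac{z_*z_*'}{1+h}\Big\|_{\rm op}.$$
Both $\eta$ and $\kappa$ lie in $(0,1]$.

**Assumption A.3 (Design).** $(1+n\kappa)\,r^2\to0$.

The assumption places no bound on $h$.

- For fixed $n$, it is equivalent to the classical condition $\max_{t\le T_0}|z_t|\to0$, which allows polynomial trends.
- If $\sup_{|u|=1}\sum_{t\le T_0}(z_t'u)^4=O(1/T_0)$, it holds for every $X_*$ when $n^3\log^4T_0=o(T_0)$.
- If in addition $z_*$ has no preferred direction, in the sense that $\kappa=O(1/n)$, then $n=o(T_0)$ suffices.

### 3.2. Main Results

The first result holds in finite samples and does not use A.1–A.3.

**Theorem 1.** *Let $T_0\ge2$, $X_t=(1,W_t)'$ and $Y_t=\beta W_t+\epsilon_t$. Suppose that $(W_t)_{t\le T_0}$ and $(\epsilon_t)_{t\le T_0}$ are independent and that at least one of the two vectors is exchangeable. Suppose also that, almost surely, the $\epsilon_t$ are distinct and no nonempty proper subset of the $W_t$ has the same average as the whole sample.*

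*Let $\hat\beta_{(1)}\le\dots\le\hat\beta_{(T_0-1)}$ be the ordered slopes fitted at the levels $j/T_0$, $1\le j<T_0$. Then*
$$\mathbb P\big(\beta\le\hat\beta_{(k)}\big)=k/T_0,\qquad 1\le k<T_0.$$
*If $\hat Q_{(k)}(w)$ is the $k$-th smallest of the corresponding fitted values at $w$, then for any random variable $\epsilon_*$,*
$$\lim_{|w|\to\infty}\mathbb P\big(\beta w+\epsilon_*\le\hat Q_{(k)}(w)\big)=k/T_0.$$

The condition on the $W_t$ holds whenever they have a joint density. With i.i.d. continuous errors, the control may thus be integrated, explosive or heavy-tailed. With an i.i.d. continuous control, the errors may have any serial dependence. For example, when $T_0=200$, the 5th and 195th of the 199 ordered slopes form an exact 95% confidence interval for $\beta$.

The next result allows many controls.

**Theorem 2.** *Let A.1–A.3 hold.*

*(a) If $h\to0$ in probability, then $\sup_\tau|p(\tau)-\tau|\to0$.*

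*(b) If $h\to\infty$ in probability and the model is location-scale, then $|\hat Q(\tau|X_*)-Q(\tau|X_*)|\to\infty$ in probability for every $\tau$, and yet*
$$\sup_{0<\tau<1}|p(\tau)-\tau|\to0.$$

*(c) If $h\to\infty$ in probability, with or without (1), then $\limsup\mathbb E\varphi(\hat V)\le\int_0^1\varphi$ for every continuous convex $\varphi$, and $\bar p(\tau)\le2\tau$.*

Part (a) is the familiar consistent case and is included for comparison. Part (c) says that heterogeneity beyond location and scale can only concentrate the estimated rank, in the convex order. The passage from convex order to the factor two is the classical one of Rüschendorf (1982) and Meng (1994).

We now drop all conditions on $h$.

**Theorem 3.** *Let A.1–A.3 hold. In (a)–(c), let the model be location-scale.*

*(a) If the errors are uniform, then $\sup_\tau|p(\tau)-\tau|\to0$. If $q$ is convex, then $\limsup p(\tau)\le\tau$.*

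*(b) For every error law,*
$$\bar p(\tau)\le\psi(\tau):=\sqrt\tau+\frac{\tau(1-\tau)}2.$$
*The bound is sharp. For every $\tau$ and $\varepsilon>0$, some location model with one control and $h=1$ has $\liminf p(\tau)\ge\psi(\tau)-\varepsilon$.*

*(c) Suppose that $q(1-s)=-q(s)$ and that, for some $C$ and all $s\le1/2$,*
$$s|q''(s)|\le Cq'(s),\qquad |q(s)|\le Cs\log(e/s)\,q'(s). \tag{4}$$
*Then for every $\varepsilon\in(0,1)$, $\bar p(\tau)\le C_\varepsilon\tau^{1-\varepsilon}$, where $C_\varepsilon$ depends only on $C$ and $\varepsilon$.*

*(d) With or without (1), $\bar p(\tau)\le\sqrt{3\tau}+9\tau/8$.*

Conditions (4) hold for Gaussian, logistic and Student errors. For these laws, small tail probabilities have nearly the nominal order, uniformly in the leverage.

**Corollary 1.** *Under A.1–A.3, $\mathscr C(\alpha)$ has length $O_{\mathbb P}(\sqrt{1+h})$ and*
$$\liminf\mathbb P(\delta_*\in\mathscr C(\alpha))\ge1-2\bar p(\alpha/2).$$
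*Its coverage tends to $1-\alpha$ in cases (a) and (b) of Theorem 2, and at any leverage in a location-scale model with uniform errors.*

The length has the same order as that of the least-squares prediction interval in the Gaussian linear model. No variance or density has been estimated to obtain it.

**Corollary 2.** *Consider a location model satisfying A.1 and A.2. Let the pre-intervention controls be i.i.d. Gaussian vectors with any nonsingular covariance, and let $X_*$ be any deterministic sequence. If $n/T_0\to0$, the conclusions of Theorems 2 and 3 and Corollary 1 hold, with probabilities taken also over the controls.*

For general designs, some restriction on $n/T_0$ is needed. Take a location model whose regressors span the indicators of $n$ blocks of $m=T_0/n$ periods. The fits are then within-block order statistics. Extrapolating without limit along the contrast between two blocks turns $m\hat V$ into Galton's statistic, which is zero with probability $1/(m+1)$. The limit of $p(\tau)$ is therefore at least $1/(m+1)$, however small $\tau$ is.

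#### 3.2.1. The Role of Sorting and of the Penalty

**Proposition 1.** *(a) In the setting of Theorem 2(b), $\mathbb P(Y_*\le X_*'\hat\theta(\tau))\to1/2$ for every $\tau$. For $\tau<1/2$, the probability that $Y_*$ lies between the unsorted fits at $\tau$ and $1-\tau$, in either order, tends to*
$$\frac1\pi\arccos\frac{\tau}{1-\tau}<\frac12.$$

*(b) Let $X_t=(1,W_t)'$ and $Y_t=W_t+\epsilon_t$ with i.i.d. standard Gaussian errors. Let $W_t=(-1)^t$ for $t\le T_0$, and let $W_*\ge\sqrt{T_0}$ be deterministic. If $\lambda\to0$ and $\lambda\sqrt{T_0}\to\infty$ in (2), the coverage of $\mathscr C(\alpha)$ tends to zero.*

The usual penalty is chosen to dominate the noise. It therefore moves a slope in the same direction at all levels, and sorting cannot reveal that bias.

When $n>T_0$, the penalty can still be used for selection. One selects controls on the first half of the pre-intervention sample and refits with $\lambda=0$ on the second half. The ranks in the two halves are independent, so the results apply conditionally on the first half. This requires that the selected design satisfy A.3 and that, with probability tending to one, it contain the constant and every relevant control.

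## 4. Conclusion

Sorting is usually regarded as a repair for quantile crossing with no first-order consequences. Away from the data, it determines the coverage of the counterfactual interval. It gives the nominal level under extreme extrapolation in location-scale models, and a nontrivial guarantee at every leverage in general linear quantile models.

Some questions remain. We do not know whether the factor two in Theorem 2(c) can be removed. Beyond Theorem 1, we require serially independent ranks. Finally, the results concern one post-intervention period at a time. Different periods share the same estimation error, so their estimated ranks should not be treated as independent when the leverage is not small.

---

# Supplemental Material

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Write $T=T_0$. For a vector $e$ with mean $\bar e$ and order statistics $e_{(i)}$, evaluation at the minimizer $a=e_{(j)}$ gives
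$$\min_a\sum_t\rho_{j/T}(e_t-a)=j\bar e-\sum_{i\le j}e_{(i)}.$$
This is a rank dispersion in the sense of Jaeckel (1972). With $e_t=\epsilon_t-dW_t$, it is the criterion at slope $\beta+d$ minimized over the intercept, and it is convex in $d$.

Let $\pi$ be the permutation that sorts the errors. For small $|d|$ it also sorts the $e_t$, so the derivative at $d=0$ is
$$R_j=\sum_{i\le j}(W_{\pi(i)}-\bar W).$$
By assumption, $R_j\ne0$ for $1\le j<T$. Every minimizing slope at level $j/T$ is therefore below $\beta$ if $R_j>0$ and above $\beta$ if $R_j<0$. The number of slopes below $\beta$ is thus $N=\#\{1\le j<T:R_j>0\}$.

We now use the cyclic argument of Spitzer (1956). The increments of $R$ are exchangeable under either hypothesis, and they sum to zero. The values $R_0=0,R_1,\dots,R_{T-1}$ are distinct. A cyclic shift of the increments by $i$ replaces $N$ by $\#\{0\le j<T:R_j>R_i\}$. Over the $T$ shifts, this count takes each value in $\{0,\dots,T-1\}$ once. Hence $N$ is uniform, and
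$$\mathbb P(\beta\le\hat\beta_{(k)})=\mathbb P(N\le k-1)=k/T.$$

The number of fitted values below $\beta w+\epsilon_*$ converges almost surely to $N$ as $w\to\infty$, and to $T-1-N$ as $w\to-\infty$. Both limits are uniform, which gives the second claim. ∎

### A.2. Proof of Theorem 2

The argument uses a Gaussian approximation (Lemma 1), which rests on a linearization (Lemma 2), and a comparison inequality (Lemma 3). We first fix notation. Set
$$f_t(\tau)=\frac1{\partial_\tau Q(\tau|X_t)},\qquad J(\tau)=\sum_{t\le T_0}f_t(\tau)z_tz_t'.$$
For each $\tau$, A.2 bounds the eigenvalues of $J(\tau)$ away from zero and infinity. Let $\mathbf B$ be a vector of $n$ independent Brownian bridges, independent of $(X_*,U_*)$. Define
$$\hat G(\tau)=X_*'\{\hat\theta(\tau)-\theta_0(\tau)\},\qquad G(\tau)=z_*'J(\tau)^{-1}\mathbf B(\tau),\qquad D(\tau)=Y_*-Q(\tau|X_*).$$
Then $\hat V=\int_0^11\{\hat G\le D\}\,d\tau$. With $B$ a standard bridge independent of $U_*$, put
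$$V=\int_0^11\{G\le D\}\,d\tau,\qquad A(u)=\int_0^u1\{G\le0\}\,d\tau,\qquad A_0(u)=\int_0^u1\{B\le0\}\,d\tau.$$
By Lévy's theorem, $A_0(1)$ is uniform on $(0,1)$.

Replacing $Y$ by $-Y$ preserves A.1–A.3 and (1), and almost surely replaces $\hat V$ by $1-\hat V$. To bound $\bar p(\tau)$, it therefore suffices to bound $\limsup\mathbb P(\hat V\le\tau)$.

Fix $\tau$. By A.2, $|D(\tau)|$ is bounded and bounded away from zero in probability. Given $(X_*,U_*)$, $G(\tau)$ is centered Gaussian with standard deviation of exact order $\sqrt h$.

*(a)* If $h\to0$, then $1\{G(\tau)\le D(\tau)\}=1\{\tau\le U_*\}$ with probability tending to one. Integrating over $\tau$ gives $\mathbb E|V-U_*|\to0$. By Lemma 1(c), $\hat V$ converges in law to the uniform distribution. The limit is continuous, so the distribution functions converge uniformly.

*(b)* If $h\to\infty$, then $1\{G(\tau)\le D(\tau)\}=1\{G(\tau)\le0\}$ with probability tending to one. Hence
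$$\mathbb E|V-A(1)|\to0. \tag{S1}$$
Under (1), $J(\tau)=J_0/q'(\tau)$ with $J_0=\sum_t z_tz_t'/(X_t'\gamma)$. Therefore
$$G(\tau)=|J_0^{-1}z_*|\,q'(\tau)B(\tau) \tag{S2}$$
for a standard bridge $B$ independent of $(X_*,U_*)$. Thus $A(1)$ is uniform, and $\hat V$ is asymptotically uniform by Lemma 1(c).

Next, Lemma 1(a) shows that $|X_*'\hat\theta(u)-Y_*|\to\infty$ in probability for every $u$. For any $c>0$, it follows that $\hat F(Y_*\pm c)-\hat V\to0$ in probability. The limit law of $\hat V$ has no atom, so
$$\mathbb P\big(|\hat Q(\tau|X_*)-Y_*|<c\big)\le\mathbb P\big(\hat F(Y_*-c)<\tau\le\hat F(Y_*+c)\big)\to0.$$
Since $D(\tau)=O_{\mathbb P}(1)$, the estimation error diverges.

*(c)* The first claim follows from Lemma 1(c), (S1) and Lemma 3 with $u=1$. For the second, take $\varphi(v)=(2\tau-v)_+/\tau$. This function dominates $1\{v\le\tau\}$ and has integral at most $2\tau$. ∎

**Lemma 1 (Gaussian Approximation).** *Under A.1–A.3:*

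*(a) For each $\tau$, $|\hat G(\tau)-D(\tau)|/\sqrt{1+h}$ is bounded and bounded away from zero in probability.*

*(b) For fixed $\tau_1,\dots,\tau_k$,*
$$\mathbb P\big(\hat G(\tau_j)\le D(\tau_j),\ j\le k\big)-\mathbb P\big(G(\tau_j)\le D(\tau_j),\ j\le k\big)\to0.$$

*(c) $\mathbb E\varphi(\hat V)-\mathbb E\varphi(V)\to0$ for every continuous $\varphi$ on $[0,1]$.*

*Proof.* Let
$$S(\tau)=\sum_{t\le T_0}z_t(\tau-1\{U_t\le\tau\}),\qquad \Lambda(\tau)=z_*'J(\tau)^{-1}S(\tau).$$
By Lemma 2, $\hat G(\tau)-\Lambda(\tau)=z_*'\Delta$, where $\Delta$ is independent of $X_*$ and $|\Delta|=O_{\mathbb P}(\sqrt n\,r)$. By A.3,
$$\mathbb E\Big[\frac{(z_*'\Delta)^2}{1+h}\,\Big|\,\Delta\Big]\le\kappa|\Delta|^2=o_{\mathbb P}(1).$$
Hence
$$\hat G(\tau)-\Lambda(\tau)=o_{\mathbb P}(\sqrt{1+h}). \tag{S3}$$

Given $X_*$, the processes $\Lambda$ and $G$ have the same covariance function. The vector $h^{-1/2}(\Lambda(\tau_j))_{j\le k}$ is a sum of independent centered terms of norm at most $C|z_t|$. Its coordinate variances are bounded away from zero and infinity. Taking $u=z_t/|z_t|$ in the definition of $\eta$ shows that $|z_t|^4\le\eta\to0$. It follows that
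$$\sup_{x,y}\Big|\mathbb P\big(\Lambda(\tau_j)\le y_j,\ j\le k\mid X_*=x\big)-\mathbb P\big(G(\tau_j)\le y_j,\ j\le k\mid X_*=x\big)\Big|\to0. \tag{S4}$$
Indeed, along any sequence of values of $x$, we may pass to a subsequence on which the normalized covariance matrices converge. Lindeberg's theorem then gives both normalized vectors the same Gaussian limit. This limit has continuous marginals, so the distribution functions converge uniformly.

We claim that
$$\lim_{\varepsilon\downarrow0}\limsup_{T_0\to\infty}\mathbb P\big(|\Lambda(\tau)-D(\tau)|\le\varepsilon\sqrt{1+h}\big)=0. \tag{S5}$$
On $\{h\ge1\}$, condition on $(X_*,U_*)$. Then (S4) bounds the probability by $C\varepsilon+o(1)$. On $\{h<1\}$, condition instead on $(X_*,\Lambda(\tau))$ and use the randomness of $U_*$. For any compact interval $\mathcal T\subset(0,1)$, A.2 gives the bound $1-|\mathcal T|+2\sqrt2K\varepsilon$. Letting $\varepsilon\downarrow0$ and then $|\mathcal T|\uparrow1$ proves (S5).

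Part (a) follows from (S3), (S5), $\Lambda(\tau)=O_{\mathbb P}(\sqrt h)$ and $D(\tau)=O_{\mathbb P}(1)$.

By (S3) and (S5), $1\{\hat G(\tau)\le D(\tau)\}=1\{\Lambda(\tau)\le D(\tau)\}$ with probability tending to one. Applying (S4) conditionally on $(X_*,U_*)$ gives (b).

Integrating (b) over $(0,1)^k$ gives $\mathbb E\hat V^k-\mathbb EV^k\to0$ by bounded convergence. Polynomial approximation then gives (c). ∎

Expansions like the next one are well known; see He and Shao (2000) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). We prove the fixed-design version that we need.

**Lemma 2 (Linearization).** *Under A.1 and A.2, if $\eta\to0$, then for each $\tau$,*
$$\big|M^{1/2}\{\hat\theta(\tau)-\theta_0(\tau)\}-J(\tau)^{-1}S(\tau)\big|=O_{\mathbb P}(\sqrt n\,r).$$

*Proof.* Suppress $\tau$ and fix $R\ge1$. Constants $C$ may depend on $\tau$, $R$ and the constants in A.2. Put $e_t=Y_t-Q(\tau|X_t)$ and $I_t(v)=1\{e_t\le v\}-1\{e_t\le0\}$. For all real $v$,
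$$\mathbb E|I_t(v)|\le C\min(1,|v|),\qquad |\mathbb EI_t(v)-f_tv|\le C|v|\min(1,|v|). \tag{S6}$$
For $|v|$ below a small constant, this is Taylor's theorem and A.2. For larger $|v|$, it follows from $|I_t|\le1$ and $f_t\le C$.

Let $g(d)=\sum_tz_tI_t(z_t'd)$ and $\hat d=M^{1/2}(\hat\theta-\theta_0)$. The vector $g(d)-S$ is a subgradient of the convex function $d\mapsto\sum_t\rho_\tau(e_t-z_t'd)$, which $\hat d$ minimizes. Hence
$$(g(d)-S)'(d-\hat d)\ge0\quad\text{for every }d. \tag{S7}$$

*Step 1: one point.* Fix $d$ and $u$ with $|d|\le2R\sqrt n$ and $|u|=1$. Put $a_t=\sqrt n\,z_t'u$ and $v_t=z_t'd$. For $x\in\{a,v\}$,
$$\sum_tx_t^2\le Cn,\qquad \sum_tx_t^2\min(1,x_t^2)\le Cn\eta.$$
By the Cauchy–Schwarz inequality, for $x,y\in\{a,v\}$,
$$\sum_t|x_t||y_t|\min(1,|y_t|)\le Cn\sqrt\eta. \tag{S8}$$
Now consider
$$\sqrt n\,u'(g(d)-Jd)=\sum_ta_t\{I_t(v_t)-f_tv_t\}.$$
By (S6) and (S8), its mean is at most $Cn\sqrt\eta$ in absolute value. Its variance is also at most $Cn\sqrt\eta$, because
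$$a^2\min(1,|v|)\le a^2\min(1,|a|)+v^2\min(1,|v|).$$
The centered terms with $|a_t|>\eta^{1/4}$ contribute at most
$$\sum_t|a_t|1\{|a_t|>\eta^{1/4}\}\le\eta^{-3/4}\sum_ta_t^2\min(1,a_t^2)\le n\eta^{1/4}.$$
Apply Bernstein's inequality to the remaining terms. For any $\ell>0$, with probability at least $1-2e^{-\ell}$,
$$\sqrt n\,|u'(g(d)-Jd)|\le C\eta^{1/4}\big(n+\sqrt{n\ell}+\ell\big).$$

*Step 2: a net.* Let $\mathcal N$ be a $\sqrt n\,\eta^{1/4}$-net of the ball $\{|d|\le2R\sqrt n\}$ with at most $(1+4R\eta^{-1/4})^n$ points. Let $u$ range over a $1/2$-net of the unit sphere with at most $5^n$ points. Take $\ell$ to be a large multiple of $n\log(e/\eta)$. A union bound shows that, with probability tending to one,
$$\max_{d\in\mathcal N}|g(d)-Jd|\le\xi:=C\sqrt n\,r. \tag{S9}$$
We may assume that $\xi$ is at least the mesh of $\mathcal N$.

*Step 3: localization.* Let $d^\circ=J^{-1}S$. Markov's inequality gives $\mathbb P(|d^\circ|>R\sqrt n)\le C_0/R^2$, with $C_0$ independent of $R$. Work on the event where $|d^\circ|\le R\sqrt n$ and (S9) holds.

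Let the eigenvalues of $J$ lie in $[c_1,c_2]$, where $c_1\le1\le c_2$. Set $\varrho=6c_2\xi/c_1$. Since $r\to0$, eventually $\varrho\le R\sqrt n$.

Suppose that $\hat d=d^\circ+su$ with $|u|=1$ and $s\ge2\varrho$. Choose $d=d^\circ+\varrho u+w\in\mathcal N$ with $|w|\le\xi$. Then $g(d)-S=\varrho Ju+\tilde w$ with $|\tilde w|\le2c_2\xi$, and $d-\hat d=-(s-\varrho)u+w$. Therefore
$$(g(d)-S)'(d-\hat d)\le-(s-\varrho)(c_1\varrho-2c_2\xi)+\xi(c_2\varrho+2c_2\xi)\le-4c_2\xi\varrho+3c_2\xi\varrho<0.$$
This contradicts (S7), so $|\hat d-d^\circ|<2\varrho$. Since $R$ is arbitrary, the lemma follows. ∎

**Lemma 3 (Comparison with a Single Bridge).** *For $u\in(0,1]$ and continuous convex $\varphi$,*
$$\mathbb E[\varphi(A(u))\mid X_*]\le\mathbb E\varphi(A_0(u)).$$

*Proof.* Given $X_*$, let $e(\tau)$ be the unit vector in the direction of $J(\tau)^{-1}z_*$. The process $e(\tau)'\mathbf B(\tau)$ has the same sign as $G$ and the same variances as $B$. Its covariances satisfy
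$$e(\tau)'e(s)\,(\tau\wedge s-\tau s)\le\tau\wedge s-\tau s.$$

We use the following fact (Müller, 2001). If two Gaussian vectors have the same marginals and entrywise ordered covariances, the one with the larger covariances gives at least as large an expectation to every bounded measurable supermodular function.

For convex $\varphi$, the function $y\mapsto\varphi\big(\frac um\sum_{j\le m}1\{y_j\le0\}\big)$ is supermodular. Apply the fact at the times $u(j-\frac12)/m$, $j\le m$. Both processes have continuous paths whose zero sets are Lebesgue null. The Riemann sums therefore converge almost surely as $m\to\infty$, and bounded convergence finishes the proof. ∎

### A.3. Proof of Theorem 3

The argument uses two identities for the Brownian bridge, Lemmas 4 and 5 below. By Lemma 1(c), any bound on $\mathbb P(V\le\tau)$ that is continuous in $\tau$ and independent of $T_0$ also bounds $\limsup\mathbb P(\hat V\le\tau)$.

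Under (1), equation (S2) gives
$$V=\int_0^11\{\sigma B(s)\le b(s,U_*)\}\,ds,\qquad b(s,u)=\frac{q(u)-q(s)}{q'(s)},$$
where $\sigma=|J_0^{-1}z_*|/(X_*'\gamma)$. We condition on $X_*$, so that $\sigma$ is a positive constant. In a location model, $\sigma=\sqrt h$.

*(a)* For uniform errors, $b(s,u)=u-s$, and $V$ is uniform by Lemma 4. For convex $q$, $b(s,u)\ge u-s$, so $V$ is at least as large as a uniform variable.

*(b)* Since $D(s)\ge0$ for $s\le U_*$, with or without (1) we have
$$V\ge A(U_*). \tag{S10}$$
Under (1), $A(U_*)$ has the law of $A_0(U_*)$. By Lemma 5, its distribution function is $\psi$.

For sharpness, take the location model with one control $W_t=(-1)^t$, choose $W_*$ so that $h=1$, and let $q(s)=-e^{-Ns}$. Assumptions A.1–A.3 hold for each fixed $N$, and the law of $V$ does not depend on $T_0$. Here
$$b(s,u)=\frac{1-e^{N(s-u)}}N.$$
As $N\to\infty$, this tends to $0$ for $s<u$ and to $-\infty$ for $s>u$. Thus $V\to A_0(U_*)$ almost surely, and $\mathbb P(V<\tau)\ge\psi(\tau)-\varepsilon$ for large $N$. Fix such an $N$. Lemma 1(c) and the portmanteau theorem give $\liminf p(\tau)\ge\mathbb P(V<\tau)$.

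*(c)* We may assume $\tau<1/16$. Put $L=\log(e/\tau)$ and condition on $U_*=u$. No constant below depends on $\sigma$.

We first dispose of large $u$. By the first condition in (4), $q'$ varies by at most a constant factor on $[u/8,u/2]$. Hence $b(s,u)\ge cu$ for $s\in[u/8,u/4]$, and for these $s$,
$$\mathbb P(\sigma B(s)>b(s,u))\le e^{-2c^2u/\sigma^2}.$$
If $u\ge16\tau$, the event $V\le\tau$ forces $\sigma B>b$ on at least half of $[u/8,u/4]$. By Markov's inequality, this has probability at most $2e^{-2c^2u/\sigma^2}$. The values $u>\sigma^2L/c^2$ therefore contribute at most $16\tau+2\tau$ to $\mathbb P(V\le\tau)$.

For the remaining $u$, let $C$ be the constant in (4) and set
$$m=2CL/\sigma,\qquad t=\min\{u,\,1-u,\,1/4,\,m^{-2}\}.$$
For $\tau\le s\le t$, symmetry and the second condition in (4) give
$$\max\{|b(s,u)|,|b(1-s,u)|\}\le2|q(s)|/q'(s)\le\sigma ms.$$
On $\{V\le\tau\}$, each of the two paths $B(s)+ms$ and $B(1-s)+ms$, $0\le s\le t$, therefore spends time at most $2\tau$ below zero.

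For two independent Brownian motions, the arcsine law bounds the probability of this event by $2\tau/t$. The law of $(B(s),B(1-s))_{s\le t}$ has density at most $(1-2t)^{-1/2}\le\sqrt2$ with respect to that of two such motions. Since $m^2t\le1$, the Cameron–Martin density for the added drifts has every moment bounded by a constant. Hölder's inequality gives
$$\mathbb P(V\le\tau\mid U_*=u)\le C_\varepsilon(\tau/t)^{1-\varepsilon}.$$

Use $1/t\le1/u+1/(1-u)+m^2$ and integrate over $u\le\min(1,\sigma^2L/c^2)$. Since $\min(1,x)\le x^{1-\varepsilon}$,
$$\mathbb P(V\le\tau)\le18\tau+C_\varepsilon\tau^{1-\varepsilon}\big[1+(\sigma^2Lm^2)^{1-\varepsilon}\big]\le C'_\varepsilon(\tau L^3)^{1-\varepsilon}.$$
As $\varepsilon$ is arbitrary, the logarithmic factor can be absorbed.

*(d)* The function $\varphi(v)=(3\tau-v)_+/(2\tau)$ is convex and dominates $1\{v\le\tau\}$. By (S10), Lemma 3 applied conditionally on $U_*$, and Lemma 5,
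$$\mathbb P(V\le\tau)\le\mathbb E\varphi(A_0(U_*))\le\frac1{2\tau}\int_0^{3\tau}\Big(\sqrt s+\frac s2\Big)ds=\sqrt{3\tau}+\frac{9\tau}8.\qquad∎$$

The next two lemmas use classical tools, namely cyclic shifts as in Spitzer (1956) and Kac's formula. Equivalent identities may be known in fluctuation theory, and we give full proofs.

**Lemma 4 (A Uniform Level).** *If $U$ is uniform on $(0,1)$ and independent of $B$, then for every $\sigma\ge0$,*
$$\int_0^11\{s+\sigma B(s)\le U\}\,ds$$
*is uniform on $(0,1)$.*

*Proof.* Let $Z_j=j/m+\sigma B(j/m)$ for $0\le j\le m$, and extend it to all integers by $Z_{j+m}=Z_j+1$. Define
$$N(i,u)=\#\{j:\ i<j<i+m,\ Z_j\le Z_i+u\}.$$
This count is $m$-periodic in $i$. The $m$ increments of $Z$ are exchangeable, so its law does not depend on $i$. Therefore
$$\mathbb P(N(0,U)=k)=\frac1m\,\mathbb E\sum_{i=0}^{m-1}\int_0^11\{N(i,u)=k\}\,du. \tag{S11}$$

For $c\in[0,1)$, let $I_c=\{i\in\mathbb Z:c-1<Z_i\le c\}$. This set contains exactly one index from each residue class modulo $m$. For each class, the map sending $c$ to $u=c-Z_i$, where $i$ is the member of $I_c$ in that class, is a rotation of $[0,1)$. The sum in (S11) thus equals
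$$\int_0^1\#\{i\in I_c:N(i,c-Z_i)=k\}\,dc.$$

Fix $i\in I_c$ and $j$ with $i<j<i+m$. Let $j'$ be the member of $I_c$ in the class of $j$. Then $Z_j\le c$ if and only if $j\le j'$, which holds if and only if $j'>i$. So $N(i,c-Z_i)$ counts the members of $I_c$ that exceed $i$.

As $i$ ranges over $I_c$, this count takes each value $0,\dots,m-1$ once. Hence (S11) equals $1/m$ for each such $k$. Finally, $N(0,U)/m$ converges almost surely to the integral in the statement. ∎

**Lemma 5 (A Uniform Time).** *If $U$ is uniform on $(0,1)$ and independent of $B$, then $\mathbb P(A_0(U)\le a)=\psi(a)$ for $0\le a\le1$.*

*Proof.* Let $\mathsf W$ be a Brownian motion and $\Gamma_t=\int_0^t1\{\mathsf W_s\le0\}\,ds$. Let $\phi_t$ be the $N(0,t)$ density. A bridge of length $\ell$, restricted to $[0,t]$, has density $\phi_{\ell-t}(\mathsf W_t)/\phi_\ell(0)$ with respect to Brownian motion. By scaling, for $\nu\ge0$,
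$$\sqrt{\frac\ell{2\pi}}\;\mathbb Ee^{-\nu\ell A_0(U)/2}=\int_0^\ell\mathbb E\big[e^{-\nu\Gamma_t/2}\phi_{\ell-t}(\mathsf W_t)\big]\,dt.$$
Multiply by $e^{-\ell/2}$ and integrate over $\ell>0$, using $\int_0^\infty e^{-s/2}\phi_s(y)\,ds=e^{-|y|}$. This gives
$$\mathbb E(1+\nu A_0(U))^{-3/2}=H(0),\qquad H(y)=\mathbb E_y\int_0^\infty e^{-(t+\nu\Gamma_t)/2}e^{-|\mathsf W_t|}\,dt.$$

The function $H$ is bounded. By Kac's formula (Karatzas and Shreve, 1991, Theorem 4.4.9), it is continuously differentiable and satisfies, for $y\ne0$,
$$-H''+(1+\nu1\{y<0\})H=2e^{-|y|}.$$
Put $c=\sqrt{1+\nu}$. Multiply the equation by $e^{-y}$ on $y>0$ and by $e^{cy}$ on $y<0$, and integrate by parts. The result is $(1+c)H(0)=1+2/(1+c)$, so
$$H(0)=\frac{c+3}{(1+c)^2}.$$

On the other hand, $\psi'(a)=\frac1{2\sqrt a}+\frac12-a$ is a probability density on $(0,1)$, and
$$\int_0^1\frac{\psi'(a)\,da}{(1+\nu a)^{3/2}}=\frac1c+\frac1{c(1+c)}-\frac2{c(1+c)^2}=\frac{c+3}{(1+c)^2}.$$
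Expanding both transforms at $\nu=0$ shows that the two laws have the same moments. They are supported on $[0,1]$, so they coincide. ∎

### A.4. Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** The coverage equals $p(1-\alpha/2)-p(\alpha/2)$, which gives the statements about coverage.

For the length, take any sequence $c_{T_0}\to\infty$. By Lemma 1(a) and bounded convergence, the Lebesgue measure of
$$\big\{u:|X_*'\hat\theta(u)-Y_*|>c_{T_0}\sqrt{1+h}\big\}$$
tends to zero in probability. For fixed $\tau$, it follows that $|\hat Q(\tau|X_*)-Y_*|\le c_{T_0}\sqrt{1+h}$ with probability tending to one. Since the sequence is arbitrary, the length is $O_{\mathbb P}(\sqrt{1+h})$. ∎

**Proof of Corollary 2.** Write $X_t=(1,W_t')'$. The objects $h$, $\hat G$ and $D$ are invariant under a common invertible affine transformation of the controls. We may therefore take $W_t\sim N(0,I)$ for $t\le T_0$. By rotation invariance, we may also replace $W_*$ by an independent vector uniform on the sphere of radius $w=|W_*|$. We now check A.3.

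Let $X_{\mathcal I}$ denote the rows of the design matrix indexed by a set $\mathcal I$ of size $k$. The standard bounds on Gaussian singular values give $\|M/T_0-I\|_{\rm op}\to0$ in probability and
$$\mathbb P\big(\|X_{\mathcal I}\|_{\rm op}>2\sqrt k+\sqrt n+y\big)\le e^{-y^2/2}.$$
Take $k=\lceil\sqrt{nT_0}\rceil$ and $y^2=4k\log(eT_0/k)$. A union bound yields $\max_{|\mathcal I|=k}\|X_{\mathcal I}\|_{\rm op}^2=o_{\mathbb P}(T_0)$.

For a unit vector $u$, all but the $k$ largest of the numbers $(z_t'u)^2$ are at most $1/k$. Hence
$$\eta\le\frac{\max_{|\mathcal I|=k}\|X_{\mathcal I}\|_{\rm op}^2}{\lambda_{\min}(M)}+\frac nk=o_{\mathbb P}(1).$$

Next, $\mathbb EX_*X_*'=\operatorname{diag}\big(1,\frac{w^2}{n-1}I\big)$. When the eigenvalues of $M/T_0$ lie in $[1/2,2]$,
$$\kappa\le\frac{(2/T_0)\max\{1,w^2/(n-1)\}}{1+w^2/(2T_0)}\le\max\Big\{\frac2{T_0},\frac4{n-1}\Big\}\le\frac8n.$$

Every subsequence thus has a further subsequence along which A.3 holds almost surely. We may also arrange that any assumed convergence of $h$ holds almost surely in conditional probability. Apply the results conditionally on the controls, and integrate using bounded convergence and Fatou's lemma. ∎

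**Proof of Proposition 1.** *(a)* By Lemma 1(b) and the proof of Theorem 2(b), the signs of $X_*'\hat\theta(\tau)-Y_*$ at finitely many levels converge jointly in law to the signs of $B$. The correlation between $B(\tau)$ and $B(1-\tau)$ is $\tau/(1-\tau)$. Two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$.

*(b)* Fix $\tau\ne1/2$, so that both entries of $\theta_0(\tau)=(\Phi^{-1}(\tau),1)'$ are nonzero. Let $f$ be the standard Gaussian density at $\Phi^{-1}(\tau)$. Evaluate (2) at $\theta_0(\tau)+\lambda u$, subtract its value at $u=0$, and divide by $\lambda^2$. In the notation of Lemma 2, the loss contributes
$$-\frac1{T_0\lambda}\sum_tX_t'u\,(\tau-1\{e_t\le0\})+\frac1{T_0\lambda^2}\sum_t\int_0^{\lambda X_t'u}I_t(v)\,dv.$$
The first term is $O_{\mathbb P}(1/(\lambda\sqrt{T_0}))=o_{\mathbb P}(1)$. By (S6), the second has mean tending to $f|u|^2/2$ and variance $O(1/(T_0\lambda))=o(1)$. The rescaled criterion therefore converges pointwise in probability to
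$$\frac f2|u|^2+\operatorname{sign}(\Phi^{-1}(\tau))\,u_1+u_2.$$

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). The limit has a unique minimizer, so the minimizers converge. The fitted slope is thus $1-\lambda/f+o_{\mathbb P}(\lambda)$, and the intercept is consistent.

Since $\lambda W_*\to\infty$, we obtain $X_*'\hat\theta(\tau)-Y_*\to-\infty$ in probability for every $\tau\ne1/2$. Hence $\hat V\to1$ in probability, $p(\tau)\to0$ for every $\tau$, and the coverage tends to zero. ∎
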